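# The determination index of the maximal invariant set of large random linear systems subject to quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations are needed to compute the maximal invariant set of a large random linear or switched linear system, and how many more are spent when the exact stopping test is replaced by the S-procedure. The system matrices have independent, identically distributed centered entries of variance $\rho^2/n$, bounded or Gaussian, where $\rho<1$ is fixed. All statements hold with probability tending to one as the dimension $n$ grows. Let $K$ be the number of positive terms below $\rho$ in the sequence $u_0=0$, $u_{k+1}=(1+u_k^2)/2$. If the constraint set is a centered ball and $\rho$ is not a term of the sequence, both tests stop exactly at iteration $K$. For a fixed number of uniformly bounded quadratic constraints that include a ball, convex or not, both stop between $K$ and $K+c$, where $c$ is explicit and independent of $\rho$, $n$ and the number of modes. For Gaussian systems with Gaussian constraints, the two tests stop together for generic parameter values.

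## 1. Introduction

The maximal invariant set of a constrained system collects the initial states whose trajectories never violate the constraints. It is widely used in safety verification and predictive control (Blanchini, 1999). For a stable linear system, it is computed by imposing the constraints at successive time steps until the new ones are redundant (Gilbert and Tan, 1991). The iteration $k_{\min}$ at which this happens is called the determination index.

For quadratic constraints, testing redundancy is a non-convex problem. Wang, Jungers and Ong (2019) use the S-procedure instead, which leads to linear matrix inequalities (LMIs). They prove that their algorithm returns the exact set at some finite iteration $k^*\ge k_{\min}$, and suggest that the inequality can be strict in most cases. In their experiments on random switched systems, the mean number of iterations rises from $2.25$ in dimension $2$ to only $14.35$ in dimension $30$. This raises two questions. What is the number of iterations for a large random system? How many of them are due to the S-procedure?

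Several upper bounds on the determination index are available. Ossareh and Kolmanovsky (2023) give two for polytopic constraints and examine their dependence on the spectral radius by simulating random systems. Wang and Axehill (2026) give a bound for linear difference inclusions. These bounds are one-sided and do not compare $k^*$ with $k_{\min}$. Semidefinite relaxations are known to be exact for some random quadratic programs with independently drawn constraints (Burer and Ye, 2020; Wang and Kılınç-Karzan, 2020). The constraints that describe an invariant set are strongly dependent, since they are built from products of the same matrices. To our knowledge, neither index has been determined for large random systems.

This paper answers both questions for matrices with independent, identically distributed entries, when the limiting spectral radius $\rho<1$ is fixed and the dimension tends to infinity. For a centered ball, both indices jump by one at each of the thresholds $\rho=\frac12,\frac58,\frac{89}{128},\dots$, and they coincide in between (Theorem 2). For a fixed number of uniformly bounded quadratic constraints that include a ball, both are

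$$\frac{2}{1-\rho}-\log\frac{1}{1-\rho}+O(1),$$

and only the bounded term depends on the constraints (Theorem 1). The delay $k^*-k_{\min}$ is therefore bounded uniformly in $\rho$, which is false for general stable matrices (Example 2). For Gaussian systems and constraints, the delay is zero for generic parameters (Theorem 3).

We use Voiculescu's (1991) operator model of random matrices, the linearization idea of Haagerup and Thorbjørnsen (2005), and the convergence theorems quoted in Section 2. The observation that infinite-dimensional convexity can make the S-procedure lossless is also classical (Megretski and Treil, 1993). The new ingredients are a sharp dissipation inequality for the operator model and an explicit trajectory that matches it.

The notation is given next, and Section 2 states the problem and the known results. Section 3 contains the bounds, and Section 4 treats Gaussian constraints. Examples are given in Section 5, and Section 6 concludes.

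Let $\mathcal I_M=\{1,\dots,M\}$, and let $\mathbb S^n$ be the set of real symmetric $n\times n$ matrices. We write $\|\cdot\|$ for Euclidean and operator norms, and $\operatorname{tr}$ for the *normalized* trace, so that $\operatorname{tr}I=1$. A word $w=(w_1,\dots,w_k)$ over $\mathcal I_M$ has length $|w|=k$ and prefixes $w|j=(w_1,\dots,w_j)$. We set $A_w=A_{w_k}\cdots A_{w_1}$ and $A_\emptyset=I$. A polynomial in a family of operators is a non-commutative real polynomial in the operators and their adjoints. Hilbert spaces are real. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

## 2. Preliminaries

We consider the system

$$x(t+1)=A_{\sigma(t)}x(t),\qquad \sigma(t)\in\mathcal I_M,$$

under arbitrary switching. The case $M=1$ is a linear system. The constraint set is

$$X=\{x\in\mathbb R^n: f_i(x):=x^TQ_ix+2q_i^Tx\le1,\ i\in\mathcal I_p\},$$

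where $Q_i\in\mathbb S^n$ may be indefinite. Let

$$O_k=\{x: A_vx\in X\text{ for all }|v|\le k\}.$$

The maximal invariant set is $O_\infty=\bigcap_kO_k$. The index $k_{\min}$ is the least $k$ with $O_{k+1}=O_k$, or equivalently with $O_k=O_\infty$. Define

$$\bar A_v=\begin{pmatrix}A_v&0\\0&1\end{pmatrix},\qquad \bar Q_i=\begin{pmatrix}Q_i&q_i\\q_i^T&-1\end{pmatrix}.$$

The algorithm of Wang, Jungers and Ong (2019) stops at the least $k$, denoted by $k^*$, such that for each $h\in\mathcal I_p$ and each word $w$ of length $k+1$ there are $\tau_{i,v}\ge0$ with

$$\bar A_w^T\bar Q_h\bar A_w\preceq\sum_{i\in\mathcal I_p}\sum_{|v|\le k}\tau_{i,v}\bar A_v^T\bar Q_i\bar A_v.\tag{1}$$

These LMIs imply $O_{k+1}=O_k$, so $k_{\min}\le k^*$.

**Assumption 1.** The numbers $M$ and $\rho\in(0,1)$ are fixed, and $A_a=\rho G_a$ for $a\in\mathcal I_M$. The entries of $\sqrt nG_1,\dots,\sqrt nG_M$ are independent copies of a fixed real random variable $\xi$ with mean $0$ and variance $1$, which is bounded or Gaussian.

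**Assumption 2.** The number $p$ is fixed and the constraints are deterministic, with $Q_1=I/D_x$, $D_x>0$ and $q_1=0$. The quantities $D_x$, $\|Q_i\|$ and $\|q_i\|$ are bounded in $n$.

The ball constraint $\|x\|^2\le D_x$ is also part of the termination theorem of Wang, Jungers and Ong. Our results hold for every sequence of data satisfying Assumption 2. By conditioning, they extend to random constraints that are independent of the dynamics and bounded w.h.p.

Let $\mu=\max_i\operatorname{tr}Q_i\ge1/D_x$, and fix a constant $\Gamma\ge0$ such that, for all $i$ and $n$,

$$\sqrt{D_x}\,\|Q_i-(\operatorname{tr}Q_i)I\|+\|q_i\|\le\Gamma\sqrt\mu.\tag{2}$$

For a centered ball, one can take $\Gamma=0$. Rescaling the state changes neither (2) nor the two indices. We therefore normalize to $\mu=1$ in Section 3, which gives $D_x\ge1$.

The thresholds are defined by

$$u_0=0,\qquad u_{k+1}=\frac{1+u_k^2}{2},\qquad K=K(\rho)=\#\{k\ge1:u_k<\rho\}.$$

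This sequence and its asymptotics are known from optimal stopping (Moser, 1956; Gilbert and Mosteller, 1966). The numbers $z_k=2/(1-u_k)$ satisfy

$$z_0=2,\qquad z_{k+1}=z_k+1+\frac1{z_k-1},\qquad z_K<\frac2{1-\rho}\le z_{K+1}.\tag{3}$$

Hence $z_k=k+\log k+O(1)$, and

$$K(\rho)=\frac2{1-\rho}-\log\frac1{1-\rho}+O(1).\tag{4}$$

We now introduce the operators that stand in for the random matrices.

**Definition 1.** An *operator model* consists of isometries $L_a,N_a$, $a\in\mathcal I_M$, of a Hilbert space, whose $2M$ ranges are mutually orthogonal. We set $C_a=L_a+N_a^*$. We denote by $\Pi$ the orthogonal projection onto the sum of the ranges, and let $d(x)=\|x-\Pi x\|$.

Let $\mathcal F_m$ be the Hilbert space whose orthonormal basis is the set of words in $m$ letters, and let $\omega$ be the empty word. The *creation operator* of a letter places that letter in front of a word. In the *standard model*, the $L_a,N_a$ are the creation operators of $\mathcal F_{2M}$. Then the $C_a$ form a free circular family, and $\varphi(T)=\langle T\omega,\omega\rangle$ is a trace on the polynomials in $C$ (Nica and Speicher, 2006). The vectors $R(C)\omega$, with $R$ a polynomial, are dense. This follows by induction on word length from $L_a=C_a-N_a^*$ and $N_a=C_a^*-L_a^*$.

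We use the classical bound $\|G_a\|\le3$ w.h.p. and the following facts.

**Fact 1.** Let $B_0$ and a finite family $(B_\iota)$ be deterministic symmetric matrices of size $O(n)$. Suppose the $B_\iota$ have disjoint supports and Frobenius norms uniformly $O(n^{-1/2})$, and $\|\sum_\iota B_\iota^2\|=O(1)$. Let $\xi_\iota$ be independent copies of $\xi$, let $\ell_\iota$ be creation operators of distinct letters, and set

$$Y=B_0+\sum_\iota\xi_\iota B_\iota,\qquad Y^{\rm free}=B_0\otimes I+\sum_\iota B_\iota\otimes(\ell_\iota+\ell_\iota^*).$$

For each $\gamma>0$, w.h.p. every eigenvalue of $Y$ is within $\gamma$ of the spectrum of $Y^{\rm free}$.

This follows from Bandeira, Boedihardjo and van Handel (2023, Theorem 2.1) for Gaussian $\xi$, and from Brailovskaya and van Handel (2024, Section 2.3.2) for bounded $\xi$. In their notation, $\sigma=O(1)$, while $\sigma_*$, $v$ and, in the bounded case, $R$ are $O(n^{-1/2})$.

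**Fact 2.** For every fixed polynomial $R$, $\operatorname{tr}R(G)\to\varphi(R(C))$ in probability, where $C$ is the standard model. If $\xi$ is Gaussian, then also $\|R(G)\|\to\|R(C)\|$ in probability.

The first part is asymptotic freeness; see Anderson, Guionnet and Zeitouni (2010, Section 5.4), with $G_a$ viewed as an off-diagonal block of a Wigner matrix. The second is due to Schultz (2005, Theorem A).

Let $g,g'\sim\mathcal N(0,I/n)$ be independent of each other and of $G$. Fact 2 and Chebyshev's inequality give, in probability,

$$g^TR(G)g\to\varphi(R(C)),\qquad g^TR(G)g'\to0.\tag{5}$$

**Fact 3** (Lagrange duality under Slater's condition). Let $b>0$, and let $\mathcal Z\subseteq\mathbb R^{1+m}$ be a convex set containing $0$. Suppose $y_0\le\theta$ for every $y\in\mathcal Z$ with $y_1,\dots,y_m\le b$. Then there are $\tau_i\ge0$ such that $y_0-\theta\le\sum_{i\ge1}\tau_i(y_i-b)$ on $\mathcal Z$. In particular, $b\sum_i\tau_i\le\theta$.

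## 3. The number of iterations

This section bounds $k^*$ from above and $k_{\min}$ from below. Each bound is first proved in an operator model and then transferred to the matrices.

### 3.1 The upper bound

**Lemma 1.** Suppose $0<\rho\le r<u:=u_{k+1}$ and

$$r^2(u^2-r^2)>\Gamma^2\left[u(1-u)^2+(u-r^2)^2\right].\tag{6}$$

Then there is $\theta\in(0,1)$, depending only on $k,r,\Gamma$, with the following property. In any operator model, if a trajectory $x_{j+1}=\rho C_{w_{j+1}}x_j$ satisfies

$$\|x_j\|^2\le1+2\Gamma d(x_j),\qquad 0\le j\le k,\tag{7}$$

then $\|x_{k+1}\|^2+2\Gamma d(x_{k+1})\le\theta$.

*Proof of Lemma 1:* Replacing $x_j$ by $(\rho/r)^{k+1-j}x_j$ preserves (7) and the last state, so we may assume $\rho=r$. Let $P=I-\sum_aN_aN_a^*$, and write

$$s_j=\|x_j\|^2,\qquad d_j=d(x_j),\qquad W_j=r^2\|Px_j\|^2.$$

Let $a=w_{j+1}$. Taking squared norms in $x_{j+1}-rL_ax_j=rN_a^*x_j$ gives

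$$2r\langle x_{j+1},L_ax_j\rangle=s_{j+1}+r^2\left(s_j-\|N_a^*x_j\|^2\right)\ge s_{j+1}+W_j.$$

Since $PL_a=L_a$, $(I-\Pi)L_a=0$ and $(I-\Pi)P=I-\Pi$, we obtain

$$r^2d_{j+1}^2\le\|rPx_{j+1}-u_{j+1}L_ax_j\|^2\le W_{j+1}-u_{j+1}(s_{j+1}+W_j)+u_{j+1}^2s_j.\tag{8}$$

Define the storage function

$$V_j=W_j-u_js_j+u_j(1-u_j)-r^2d_j^2.$$

We have $V_0\ge0$ because $P\succeq I-\Pi$. Using $1+u_j^2=2u_{j+1}$, we can rewrite (8) as the dissipation inequality

$$V_{j+1}\ge u_{j+1}\left[V_j+r^2d_j^2+(u_{j+1}-u_j)(1-s_j)\right].$$

Here $u_{j+1}-u_j=(1-u_j)^2/2$, and $1-s_j\ge-2\Gamma d_j$ for $j\le k$. Minimizing over $d_j$ yields

$$V_{j+1}\ge u_{j+1}\left[V_j-\frac{\Gamma^2}{4r^2}(1-u_j)^4\right].$$

Since $u_j(1-u_j)^2+\frac14(1-u_j)^4=(1-u_{j+1})^2$, induction gives

$$V_j\ge-\frac{\Gamma^2}{r^2}u_j(1-u_j)^2,\qquad 0\le j\le k+1.$$

On the other hand, $W_{k+1}\le r^2s_{k+1}$, so

$$V_{k+1}\le-(u-r^2)(s_{k+1}-1)-(u^2-r^2)-r^2d_{k+1}^2.$$

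We combine these two bounds with $2\Gamma(u-r^2)d_{k+1}\le r^2d_{k+1}^2+\Gamma^2(u-r^2)^2/r^2$. The result is

$$(u-r^2)(s_{k+1}+2\Gamma d_{k+1}-1)\le-(u^2-r^2)+\frac{\Gamma^2}{r^2}\left[u(1-u)^2+(u-r^2)^2\right].$$

The right side is negative by (6), and $u-r^2>0$. $\Box$

To handle arbitrary constraints, we need a model on which $Q_i$ and $q_i$ act. Let $\mathcal E$ be the direct sum of countably infinitely many copies of $\mathcal F_{Mn^2}$, with creation operators $\ell_{a\alpha\beta}$ acting on each copy. The multiplicity does not affect spectra. On $\mathcal H=\mathbb R^n\otimes\mathcal E$, with matrix units $E_{\alpha\beta}$, define

$$L_a'=\frac1{\sqrt n}\sum_{\alpha,\beta}E_{\alpha\beta}\otimes\ell_{a\alpha\beta},\qquad N_a'=\frac1{\sqrt n}\sum_{\alpha,\beta}E_{\beta\alpha}\otimes\ell_{a\alpha\beta}.$$

The substitution in Fact 1 turns $G_a$ into $G_a^{\rm free}=L_a'+N_a'^*$. For any $n\times n$ matrix $B$, identified with $B\otimes I$, direct multiplication gives

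$$L_a'^*BL_a'=N_a'^*BN_a'=(\operatorname{tr}B)I,\qquad L_a'^*BN_a'=N_a'^*BL_a'=B^T/n.\tag{9}$$

The corresponding products for two different modes vanish. In particular, $\|G_a^{\rm free}\|\le2$.

**Lemma 2.** Suppose Assumption 1 holds. Fix a word $w$ of length $m$, and let $S_0,\dots,S_m\in\mathbb S^{n+1}$ be deterministic with norms bounded in $n$. Set

$$\Phi(G)=\sum_{j=0}^m\bar A_{w|j}^TS_j\bar A_{w|j}.$$

If $\Phi(G^{\rm free})\succeq cI$ for a constant $c>0$ and all large $n$, then $\Phi(G)\succ0$ w.h.p.

The proof is a linearization argument and is given in the appendix.

**Lemma 3.** Suppose Assumptions 1 and 2 hold, and (6) holds for some $r\in[\rho,u_{k+1})$. Then $k^*\le k$ w.h.p.

*Proof of Lemma 3:* Let $U'=[L_1'\ \cdots\ L_M'\ N_1'\ \cdots\ N_M']$. By (9), $\|U'^*U'-I\|\le1/n$. Hence $U=U'(U'^*U')^{-1/2}$ is an isometry with $\|U-U'\|=O(1/n)$. Its blocks form an operator model on $\mathcal H$ that satisfies

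$$\|C_a-G_a^{\rm free}\|=O(1/n),\qquad \|\Pi(B-(\operatorname{tr}B)I)\Pi\|=O(\|B\|/n).\tag{10}$$

Taking $B=q_iq_i^T$ shows that $\|\Pi(q_i\otimes e)\|=O(n^{-1/2})$, uniformly over unit vectors $e\in\mathcal E$. For such $e$, define

$$F_i(x,e)=\langle x,Q_ix\rangle+2\langle q_i\otimes e,x\rangle.$$

For $B=Q_i-(\operatorname{tr}Q_i)I$, write $\langle x,Bx\rangle=\langle\Pi x,B\Pi x\rangle+\langle x-\Pi x,B(x+\Pi x)\rangle$. By (2) and (10), there is a sequence $\epsilon_n\to0$ such that

$$\left|F_i(x,e)-(\operatorname{tr}Q_i)\|x\|^2\right|\le2\Gamma d(x)+\epsilon_n\quad\text{whenever }\|x\|^2\le D_x.\tag{11}$$

Fix $h\in\mathcal I_p$ and $|w|=k+1$, and let $x_j=\rho^jC_{w|j}x_0$. Suppose $F_i(x_j,e)\le1$ for all $i$ and all $j\le k$. The first constraint gives $\|x_j\|^2\le D_x$. Applying (11) to a constraint with $\operatorname{tr}Q_i=1$ gives

$$\|x_j\|^2\le1+\epsilon_n+2\Gamma d(x_j).$$

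Thus the trajectory divided by $\sqrt{1+\epsilon_n}$ satisfies (7), and Lemma 1 yields

$$\|x_{k+1}\|^2+2\Gamma d(x_{k+1})\le(1+\epsilon_n)\theta.$$

For large $n$, the right side is below $1\le D_x$. So (11) applies to $x_{k+1}$ and gives $F_h(x_{k+1},e)\le\theta':=(1+\theta)/2$.

The joint range of the functions $F_i(x_j,e)$, over $x_0\in\mathcal H$ and $\|e\|=1$, contains $0$. It is also convex. Indeed, $\mathcal E\cong\mathcal E\oplus\mathcal E$ compatibly with all the operators, and the pair $\sqrt\lambda(x_0,e)\oplus\sqrt{1-\lambda}(x_0',e')$ realizes a convex combination. Fact 3 provides deterministic $\tau_{i,j}\ge0$, with sum at most $1$, such that

$$\sum_{i}\sum_{j\le k}\tau_{i,j}\left(F_i(x_j,e)-1\right)-\left(F_h(x_{k+1},e)-1\right)\ge1-\theta'$$

for all $x_0$ and all unit vectors $e$. After $\tau_{1,0}$ is increased by $(1-\theta')/2$, the left side is at least $\frac{1-\theta'}2(1+\|x_0\|^2/D_x)$.

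Set $S_j=\sum_i\tau_{i,j}\bar Q_i$ for $j\le k$, and $S_{k+1}=-\bar Q_h$. By homogeneity and continuity, the last bound says that $\Phi(C)\succeq cI$ on $\mathcal H\oplus\mathcal E$, with $c>0$ independent of $n$. By (10), $\Phi(G^{\rm free})\succeq(c/2)I$ for large $n$. Lemma 2 gives $\Phi(G)\succ0$ w.h.p., which implies (1). The number of pairs $(h,w)$ does not depend on $n$, so all the LMIs hold simultaneously w.h.p. $\Box$

### 3.2 The lower bound

The extremal trajectory stays on the unit sphere until its last step. It is found by requiring equality in (8) at all earlier steps.

**Lemma 4.** Let $|w|=k\ge1$ and $u_{k-1}<r<1$. Let $t\in\mathbb R$ and $\epsilon>0$ satisfy

$$(t-r)^2+\epsilon^2=r^2-u_{k-1}^2.\tag{12}$$

In the standard model there is a vector $x_0$ such that the vectors $x_v=r^{|v|}C_vx_0$ have the following properties.

(i) If $w$ is not a prefix of $v$, then $\|x_v\|\le1$ and $\langle x_v,\omega\rangle=0$.

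(ii) If $w$ is a prefix of $v$, then $\|x_v\|^2=r^{2(|v|-k)}(t^2+\epsilon^2)$. Moreover, $\langle x_w,\omega\rangle=\epsilon$.

*Proof of Lemma 4:* Consider the following equations in $x_0,\dots,x_{k-1},y_0,\dots,y_{k-1}$, where the term containing $u_0=0$ is omitted:

$$\begin{aligned}
x_j&=\frac{u_j}rL_{w_j}x_{j-1}+N_{w_{j+1}}y_j,&&0\le j<k,\\
y_j&=\Big(\frac{u_{j+1}}{r^2}-1\Big)L_{w_{j+1}}x_j+\frac1rN_{w_{j+2}}y_{j+1},&&0\le j<k-1,\\
y_{k-1}&=\Big(\frac tr-1\Big)L_{w_k}x_{k-1}+\frac\epsilon r\,\omega.
\end{aligned}\tag{13}$$

Write this system as $\zeta=T\zeta+\eta$, and let $|\zeta|^2\in\mathbb R^{2k}$ list the squared norms of the components of $\zeta$. The terms on each right side are orthogonal. Hence $|T\zeta|^2=B|\zeta|^2$ for an entrywise non-negative matrix $B$, and $\nu=|\zeta|^2$ satisfies

$$\nu=B\nu+|\eta|^2\tag{14}$$

for every solution $\zeta$ of (13).

Equation (14) has the positive solution $\nu$ with entries $1$ for $x_j$ and $1-u_j^2/r^2$ for $y_j$. The first and third lines are immediate, using (12). The second is the identity

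$$\Big(\frac{u_{j+1}}{r^2}-1\Big)^2+\frac1{r^2}\Big(1-\frac{u_{j+1}^2}{r^2}\Big)=1-\frac{2u_{j+1}-1}{r^2}=1-\frac{u_j^2}{r^2}.$$

The entries of $B$ along the chain $x_j,y_j,y_{j+1},\dots,y_{k-1}$ are positive. Therefore $\nu-B^{k+1}\nu=\sum_{i=0}^kB^i|\eta|^2$ is positive in every coordinate, and $B^i\to0$ geometrically. It follows that $\zeta=\sum_{i\ge0}T^i\eta$ converges and solves (13). Since (14) has a unique solution, $\|x_j\|=1$ for $j<k$.

Set $x_k=tL_{w_k}x_{k-1}+\epsilon\omega$. From (13), $N_{w_{j+1}}^*x_j=y_j$, and so

$$rC_{w_{j+1}}x_j=r(L_{w_{j+1}}x_j+y_j)=x_{j+1},\qquad 0\le j<k.$$

This proves the claims when $v$ is a prefix of $w$.

Any other word $v$ leaves $w$ after some $j\le k$ letters, and its next letter $a$ satisfies $N_a^*x_j=0$. Every $N_b^*$ vanishes on the range of every $L_a$, so from that point on each $C_b$ acts as the isometry $L_b$. Thus $\|x_v\|=r^{|v|-j}\|x_j\|$ and $\langle x_v,\omega\rangle=0$. $\Box$

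**Lemma 5.** Suppose Assumptions 1 and 2 hold. Fix a word $w$ with $|w|\le K$ and an integer $m$. Then w.h.p. there is $x\in\mathbb R^n$ such that $A_wx\notin X$, while $A_vx\in X$ for all $v\ne w$ with $|v|\le m$.

*Proof of Lemma 5:* We first find a vector $\zeta$ in the standard model with

$$\|\rho^{|v|}C_v\zeta\|<1<\|\rho^{|w|}C_w\zeta\|,\qquad v\ne w,\ |v|\le m.\tag{15}$$

If $w$ is empty, take a multiple of $\omega$. If $k=|w|\ge1$, the inequality $\rho>u_k$ gives $\rho+\sqrt{\rho^2-u_{k-1}^2}>1$. Hence (12) has a solution with $r=\rho$, $t>1$ and $\epsilon>0$. A slight contraction of the vector in Lemma 4 then satisfies (15). By density, we may take $\zeta=R_0(C)\omega$ for a polynomial $R_0$.

Let $g\sim\mathcal N(0,I/n)$ be independent of $G$. We claim that, for every polynomial $R$,

$$f_i(R(G)g)-(\operatorname{tr}Q_i)\|R(C)\omega\|^2\to0\quad\text{in probability}.\tag{16}$$

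Let $S=R(G)R(G)^T$, which is bounded w.h.p. Conditioning on $G$ shows that $f_i(R(G)g)-\operatorname{tr}(Q_iS)\to0$.

The law of $S$ is unchanged under conjugation by an independent uniform permutation matrix $\pi$. For fixed bounded $S$, the mean of $\pi^TS\pi$ is a multiple of $I$ plus a bounded matrix of rank at most one. So $\operatorname{tr}(Q_i\pi^TS\pi)$ has mean $\operatorname{tr}Q_i\operatorname{tr}S+O(1/n)$. A transposition changes $\pi^TS\pi$ by a bounded matrix of rank at most two, and thus changes this trace by $O(1/n)$. The martingale that reveals $\pi$ one position at a time then shows that the variance is $O(1/n)$. Finally, $\operatorname{tr}S\to\|R(C)\omega\|^2$ by Fact 2, which proves (16).

Since $\max_i\operatorname{tr}Q_i=1$, (15) and (16) show that $x=R_0(G)g$ has the required properties w.h.p. $\Box$

### 3.3 Main results

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\Gamma$ satisfy (2). Then, w.h.p.,

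$$K(\rho)\le k_{\min}\le k^*\le K(\rho)+20\Gamma^2+14.$$

Moreover, w.h.p. none of the conditions $A_wx\in X$ with $|w|\le K(\rho)$ is implied by the conditions for all other words.

*Proof of Theorem 1:* The lower bound follows from Lemma 5 with $|w|=K$. For the upper bound, set

$$m=\lfloor10\Gamma^2\rfloor+7,\qquad k=K+2m,\qquad r=\max\{\rho,1-2/m\},\qquad\delta=1-r.$$

By (3), $2/\delta\le z_{K+1}+m$, and so $z_{k+1}\ge z_{K+1}+2m\ge2/\delta+m$. Since $m\delta\le2$, the number $u=u_{k+1}$ satisfies

$$u-r\ge\frac{m\delta^2}{2+m\delta}\ge\frac{m\delta^2}4.$$

Also $mr^3\ge m-6>10\Gamma^2$. Therefore

$$r^2(u^2-r^2)\ge\tfrac12mr^3\delta^2>5\Gamma^2\delta^2.$$

The bracket in (6) is at most $\delta^2+(2\delta)^2$. Hence (6) holds, and Lemma 3 gives $k^*\le k\le K+20\Gamma^2+14$ w.h.p.

For the last statement, take $x$ from Lemma 5 with horizon $K+1+k$. For $|v|=K+1$ we have $A_vx\in O_k=O_\infty$. Thus $A_vx\in X$ for every word $v\ne w$, whereas $A_wx\notin X$. $\Box$

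**Theorem 2.** Suppose Assumption 1 holds, $p=1$ and $X=\{x:\|x\|^2\le D_x\}$. If $u_k<\rho<u_{k+1}$, then, w.h.p.,

$$k_{\min}=k^*=k,$$

and exactly $1+M+\dots+M^k$ of the inequalities $\|A_wx\|^2\le D_x$ are needed to describe $O_\infty$. If $\rho=u_{k+1}$, both indices lie in $\{k,k+1\}$ w.h.p.

*Proof of Theorem 2:* In both cases $K=k$, and we can take $\Gamma=0$. Lemma 3 with $r=\rho$ gives $k^*\le j$ w.h.p. whenever $\rho<u_{j+1}$. The remaining claims follow from Theorem 1. $\Box$

The same proof gives $k_{\min}=k^*=K$ whenever (6) holds with $k=K$ and $r=\rho$. For $\rho$ between two thresholds, this covers all constraints with sufficiently small $\Gamma$.

**Remark 1.** The joint spectral radius of $\{A_1,\dots,A_M\}$ tends to $\rho$ in probability. For each $r<1$, Theorem 2 shows that the matrices $rG_a$ have a bounded invariant neighborhood of the origin w.h.p., which gives the upper bound. The circular law (Tao and Vu, 2010) gives the lower bound. The normalization in the experiments of Wang, Jungers and Ong makes $\rho$ depend on $n$, so our theorems do not predict their tabulated values.

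## 4. Gaussian constraints

In this section we show that the delay disappears for a Gaussian version of the random non-convex constraints used in those experiments.

Let $\xi$ be Gaussian, and let $G_{M+1},\dots,G_{M'}$ be further independent copies of $G_1$. Let $g_0,\dots,g_p\sim\mathcal N(0,I/n)$ be independent of each other and of the matrices. For a level $b>0$, consider

$$X=\{x:x^TQ_ix+2\kappa_ig_i^Tx\le b,\ i\in\mathcal I_p\}.\tag{17}$$

Here $Q_1=I$ and $\kappa_1=0$. The other $\kappa_i$ are fixed real numbers, and the other $Q_i=Q_i(G)$ are fixed symmetric polynomials in $G_{M+1},\dots,G_{M'}$. An example is the indefinite matrix $G_{M+1}+G_{M+1}^T$. Division by $b$ puts (17) in the form of Section 2.

**Theorem 3.** Suppose Assumption 1 holds with Gaussian $\xi$, and $X$ is given by (17). For all but countably many $\rho\in(0,1)$, the following holds for all but countably many $b>0$: there is a deterministic integer $k$ such that $k_{\min}=k^*=k$ w.h.p.

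*Proof of Theorem 3:* We use the standard model with $M'$ operators; words are still taken over $\mathcal I_M$. For $\zeta=(\zeta_0,\dots,\zeta_p)\in\mathcal F_{2M'}^{\,p+1}$, define

$$\phi_{i,v}(\zeta)=\sum_{l=0}^p\langle\zeta_l,T_{i,v}\zeta_l\rangle+2\kappa_i\rho^{|v|}\langle C_v^*\omega,\zeta_i\rangle,\qquad T_{i,v}=\rho^{2|v|}C_v^*Q_i(C)C_v.$$

If $\zeta_l=R_l(C)\omega$ and $x=\sum_lR_l(G)g_l$, then by (5) the left side of the $i$th constraint at $A_vx$ converges in probability to $\phi_{i,v}(\zeta)$.

*Step 1: convexity.* We show that the joint range of finitely many $\phi_{i,v}$ has convex closure. Take polynomial vectors $\zeta,\zeta'$, and set $\bar\zeta=\lambda\zeta+(1-\lambda)\zeta'$ and $\eta=\zeta-\zeta'$. Then

$$\lambda\phi_{i,v}(\zeta)+(1-\lambda)\phi_{i,v}(\zeta')=\phi_{i,v}(\bar\zeta)+\lambda(1-\lambda)\sum_l\langle\eta_l,T_{i,v}\eta_l\rangle.$$

Since $\varphi$ is a trace, $\langle R\omega,TR\omega\rangle=\varphi(TRR^*)$. Hence the last term plus $\langle\bar\zeta_0,T_{i,v}\bar\zeta_0\rangle$ equals $\varphi(T_{i,v}H)$, for a polynomial $H\succeq0$ that does not depend on $(i,v)$. The component $\zeta_0$ occurs in no linear term. Replacing $\bar\zeta_0$ by $H^{1/2}\omega$ therefore realizes the convex combination.

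For $h\in\mathcal I_p$ and $|w|\ge1$, let

$$m_{h,w}(b)=\sup\{\phi_{h,w}(\zeta):\phi_{i,v}(\zeta)\le b\text{ for all }i\text{ and all }|v|<|w|\}.$$

This is finite because $\phi_{1,\emptyset}(\zeta)=\|\zeta\|^2$. The closed range is convex and contains $0$. Consequently, the supremum is the same over the closed range as over polynomial vectors that satisfy the constraints strictly. Fact 3 gives $\tau_{i,v}\ge0$ such that, for all $\zeta$,

$$\phi_{h,w}(\zeta)-m_{h,w}(b)\le\sum_{i,\,|v|<|w|}\tau_{i,v}\left(\phi_{i,v}(\zeta)-b\right).\tag{18}$$

*Step 2: the strict cases.* If $m_{h,w}(b)>b$, choose a strictly feasible polynomial vector with $\phi_{h,w}>b$. The corresponding $x$ lies in $O_{|w|-1}\setminus O_{|w|}$ w.h.p., so $k_{\min}\ge|w|$ w.h.p.

If $m_{h,w}(b)<b$, increase $\tau_{1,\emptyset}$ slightly. Then, for some $c>0$,

$$\Psi(\zeta):=\sum\tau_{i,v}(\phi_{i,v}(\zeta)-b)-(\phi_{h,w}(\zeta)-b)\ge c(1+\|\zeta\|^2).$$

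The same combination of the constraints in $\mathbb R^n$ has the form $x^TR(G)x+2y^Tx+\psi$, where $y=\sum_lR_l(G)g_l$ for some polynomials $R_l$, and $R(C)\succeq cI$. By Fact 2, the spectrum of $R(G)$ lies w.h.p. in a fixed compact subinterval of $(0,\infty)$. Approximating the reciprocal uniformly by polynomials on this interval and using (5), we find

$$\psi-y^TR(G)^{-1}y\to\min_\zeta\Psi(\zeta)\ge c$$

in probability. So the quadratic function is non-negative on $\mathbb R^n$ w.h.p., which is the LMI (1) for the pair $(h,w)$.

*Step 3: equality is exceptional.* Suppose $m_{h,w}(b_1)=b_1$ and $m_{h,w}(b_2)=b_2$ with $b_1<b_2$. Take the multipliers in (18) for $b_1$. Evaluation at $\zeta=0$ gives $\sum\tau_{i,v}\le1$. Taking the supremum over the vectors feasible at level $b_2$ gives $\sum\tau_{i,v}\ge1$. Hence

$$\phi_{h,w}\le\sum\tau_{i,v}\phi_{i,v}\tag{19}$$

everywhere, with equality at $0$. The linear parts of the two sides must then agree. The vectors $C_v^*\omega=N_{v_1}\cdots N_{v_{|v|}}\omega$ are orthonormal. Thus $\kappa_h=0$, and $\tau_{i,v}=0$ whenever $\kappa_i\ne0$.

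Let $m^0(\rho)$ be the supremum at level $1$ when only the constraints with $\kappa_i=0$ are kept. By (19), $m^0(\rho)\le1$. By homogeneity, $m^0(\rho)\ge m_{h,w}(b_1)/b_1=1$. For $\rho'>\rho$, multiplying a feasible $\zeta$ by $(\rho/\rho')^{|w|-1}$ shows that

$$m^0(\rho')\ge(\rho'/\rho)^2m^0(\rho).$$

So $m^0(\rho)=1$ for at most one $\rho$. For every other $\rho$, the equation $m_{h,w}(b)=b$ has at most one solution $b$.

*Step 4: conclusion.* Exclude these values for each of the countably many pairs $(h,w)$, so that $m_{h,w}(b)\ne b$ for every pair. Theorem 1, applied conditionally on the constraints, bounds $k_{\min}$ by a constant w.h.p. By Step 2, there is therefore a least $k\ge0$ such that $m_{h,w}(b)<b$ for all $h$ and all $|w|=k+1$. Step 2 then gives both $k^*\le k$ and $k_{\min}\ge k$ w.h.p. $\Box$

## 5. Illustrative examples

**Example 1.** Let $X$ be the unit ball. The first positive thresholds are approximately $0.5$, $0.625$, $0.6953$, $0.7417$, $0.7751$ and $0.8004$. Theorem 2 gives the following limits.

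| $\rho$ | $0.6$ | $0.7$ | $0.8$ | $0.9$ |
|---|---|---|---|---|
| $k_{\min}=k^*$ | 1 | 3 | 5 | 15 |
| Constraints in $O_\infty$ for $M=2$ | 3 | 15 | 63 | 65535 |

For comparison, $\|A_1^k\|^2\to\rho^{2k}(k+1)^{k+1}/k^k$ in the Gaussian case (Schultz, 2005). Waiting until $\|A_1^k\|\le1$ therefore takes on the order of $(1-\rho)^{-1}\log\frac1{1-\rho}$ iterations. By (4), the LMI test removes the logarithmic factor.

**Example 2.** This example shows that the delay cannot be bounded in terms of the constraints for all stable matrices. For $n\ge2$, let

$$X=\{x:\|x\|^2\le2,\ \pm x_1\le1,\ \pm x_2\le1\},\qquad A=\lambda\begin{pmatrix}1&0\\ \frac12&\frac12\end{pmatrix}\oplus0,$$

with $0<\lambda<1$. Then $AX\subseteq X$, so $k_{\min}=0$.

Suppose (1) holds at iteration $k$ for the ball constraint. Its lower right entry shows that the multipliers sum to at most one. Its upper left block then gives $\|A^{k+1}x\|\le\max_{j\le k}\|A^jx\|$ for all $x$. However, for the first unit vector $x$,

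$$\|A^jx\|^2=\lambda^{2j}\left(1+(1-2^{-j})^2\right).$$

This is strictly increasing on any given finite range of $j$ when $\lambda$ is close enough to $1$. Hence $k^*\to\infty$ as $\lambda\to1$.

**Example 3.** This example shows that the order $\Gamma^2$ in Theorem 1 cannot be improved. Fix an integer $m\ge1$, let $\gamma=2\sqrt{m+2}$, and take

$$X=\{x:\|x\|^2\le1,\ \|x\|^2+2\gamma g^Tx\le1\},$$

where $g\sim\mathcal N(0,I/n)$ is independent of the dynamics. Any $\Gamma>\gamma$ satisfies (2) w.h.p.

Let $\rho=u_l$, so that $K=l-1$, and put $\delta=1-\rho$. As $l\to\infty$, we have $\delta\sim2/l$ and $u_{l+i}-u_l\sim i\delta^2/2$ for fixed $i$. Apply Lemma 4 with $k=l+m+1$ and $r=t=u_{l+2m}$. Then

$$\epsilon\sim\sqrt m\,\delta,\qquad\lambda:=(\rho/r)^k=1-2m\delta+o(\delta).$$

Under the dynamics $\rho C_a$, the states before time $k$ have norm at most one and are orthogonal to $\omega$. The state $x$ reached by the word $w$ satisfies

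$$\|x\|^2+2\gamma\langle x,\omega\rangle=\lambda^2(r^2+\epsilon^2)+2\gamma\lambda\epsilon=1+\left(2\gamma\sqrt m-4m-2\right)\delta+o(\delta).$$

The coefficient of $\delta$ is positive. Fix $l$ so large that this value exceeds one. Contract the initial vector slightly, approximate it by $R(C)\omega$, and apply (5) to the initial state $R(G)g$. We obtain, w.h.p.,

$$k_{\min}\ge k=K(\rho)+\gamma^2/4.$$

## 6. Conclusions

For large systems with independent, identically distributed entries and fixed $\rho<1$, the number of iterations needed to compute the maximal invariant set is governed by one scalar recursion. The count is exact for a centered ball away from the thresholds. For a fixed number of uniformly bounded quadratic constraints that include a ball, it is correct up to $O(1+\Gamma^2)$, and this order is optimal. The S-procedure adds at most this many iterations, and generically none for Gaussian data.

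The results are asymptotic in $n$, and the constants $20$ and $14$ have not been optimized. We have not treated the regimes in which $\rho$ approaches one, or the number of constraints grows, together with the dimension.

## Appendix

### Proof of Lemma 2

For $z\ge0$, let $Y(z)$ be the symmetric matrix of the quadratic form

$$z\|x_0\|^2+\sum_{j=0}^mx_j^TS_jx_j+2\sum_{j=1}^my_j^T(x_j-\bar A_{w_j}x_{j-1})$$

in the variables $x_j,y_j\in\mathbb R^{n+1}$. It has the form required in Fact 1. Indeed, the coefficient matrix of each copy of $\xi$ has at most $2m$ non-zero entries, all equal to $\rho/\sqrt n$, with at most one in each row. These matrices have disjoint supports, and their squares sum to at most $\rho^2I$.

Substitute $\zeta_j=x_j-\bar A_{w_j}x_{j-1}$ for $j\ge1$. Then

$$\sum_jx_j^TS_jx_j=x_0^T\Phi(G)x_0+2\zeta^TJ(x_0,\zeta)$$

for a linear map $J$. With $y'=y+J(x_0,\zeta)$, the form becomes

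$$x_0^T(\Phi(G)+zI)x_0+2\zeta^Ty'.$$

Thus $Y(z)$ is invertible if and only if $\Phi(G)+zI$ is.

The change of variables and its inverse are fixed block polynomials in the $\bar A_a$ and $S_j$, and do not involve $z$. The same congruence holds with $G^{\rm free}$ in place of $G$, and both transformations are then bounded uniformly in $n$. Since $\Phi(G^{\rm free})\succeq cI$, there is $\gamma>0$, independent of $n$ and $z\ge0$, such that the spectrum of $Y^{\rm free}(z)$ avoids $[-2\gamma,2\gamma]$.

Choose a constant $\bar z$ with $\|\Phi(G)\|\le\bar z$ w.h.p., and a finite grid in $[0,\bar z]$ with mesh below $\gamma$. By Fact 1, w.h.p. $Y(z)$ has no eigenvalue in $[-\gamma,\gamma]$ at any grid point. Since $\|Y(z)-Y(z')\|=|z-z'|$, the matrix $Y(z)$ is then invertible throughout $[0,\bar z]$. Hence $\Phi(G)$ has no eigenvalue in $[-\bar z,0]$, and $\Phi(G)\succ0$. $\Box$
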